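# CONVERGENCE OF THE EMPIRICAL SPACINGS PROCESS OF A RENEWAL PROCESS, WITH THE EXACT RATE UNDER AN EXPONENTIAL MOMENT

Claude

*Autonomous unpublished manuscript*

Divide a sample from a nondegenerate distribution on $(0,\infty)$ with finite mean by its average. The empirical process of the quotients is shown to converge in the uniform metric if and only if the variance is finite and the logarithm of an observation has a uniformly continuous density. Let $\omega$ be the modulus of continuity of that density. If the observations also have an exponential moment, the Kantorovich distance from the process to its limit has exact order $n^{-1/2}\log n+\omega(n^{-1/2})$. The Komlós–Major–Tusnády rate then holds precisely when $\omega(h)=O(h\log(1/h))$, which requires neither a derivative nor finite Fisher information. No weaker moment condition suffices for this formula.

*AMS subject classifications.* Primary 60F17, 62G30; Secondary 60K05.

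*Key words and phrases.* Spacings, renewal process, Gaussian coupling, modulus of continuity.

## I. BRIDGES

**1. Introduction.** Let $X_1,\dots,X_n$ be the first $n$ interarrival times of a renewal process, with average $\bar X$ and empirical df $\mathbb F_n$. Their df $F$ is assumed nondegenerate, with $F(0)=0$ and finite mean. The spacings $D_i=X_i/\bar X$ are free of scale, so we take the mean to be 1. Shorack (1972) considered the *empirical spacings process* and its proposed limit,

$$G_n(y)=n^{1/2}[\mathbb F_n(\bar Xy)-F(y)],\qquad G(y)=U(F(y))+Zyf(y),\qquad y>0. \tag{1}$$

Here $f$ is the density, $U$ is a Brownian bridge, and $Z=Z(U)$ is the Wiener integral $\int_0^1g\,dU$ of $g=F^{-1}$. He proved convergence for exponential $F$, a result due to Pyke (1965). For other $F$, his Remark 2 leaves conditions to be checked case by case. We ask what property of a general $F$ decides whether $G_n$ approaches $G$, and how fast.

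The answer is simplest on the scale $x=\log y$. Let $A(x)=F(e^x)$ and $a(x)=e^xf(e^x)$.

**CONDITION 0.** $\sigma^2=\operatorname{Var}[X]<\infty$, and $A$ has a uniformly continuous density $a$. (The latter says that $yf(y)$ is continuous and tends to 0 at 0 and $\infty$.)

Write

$$\omega(h)=\sup_{|x-x'|\le h}|a(x)-a(x')|,\qquad \omega_n=\omega(n^{-1/2}),\qquad \ell_n=n^{-1/2}\log n .$$

Let $\rho$ be the uniform metric and $\|\cdot\|_r$ the $L^r$ norm of a rv. The Kantorovich distance $d_r(G_n,G)$ is the infimum of $\|\rho(G_n,G)\|_r$ over all joint constructions of the two processes.

Theorem 2 shows that Condition 0 is necessary and sufficient for convergence. The main result is Theorem 3. It shows that under Condition 0, if $X$ has an exponential moment, then

$$d_r(G_n,G)\asymp \ell_n+\omega_n\qquad\text{for each }1\le r<\infty. \tag{2}$$

Without the exponential moment it gives bounds that differ by a tail term. Theorem 4 shows that some such term is needed.

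From now on we regard $G_n$ and $G$ as functions of $x$. Let $U_n$ be the uniform empirical process, and let $\delta_n=\log\bar X$. Then

$$G_n(x)=U_n(A(x+\delta_n))+n^{1/2}[A(x+\delta_n)-A(x)],\qquad G(x)=U(A(x))+Za(x). \tag{3}$$

The usual proof discards the shift $\delta_n$ in the first term, at a cost of more than $n^{-1/4}$. For uniform spacings Aly, Beirlant and Horváth (1984) obtained the rate $n^{-1/4}(\log n)^{3/4}$, and Lo (2018) showed that this approach cannot improve the power $1/4$. Bouzebda and Nessigha [4] reach $\ell_n$ for the quantile process of uniform $k$-spacings, where there is no such shift. These results concern gamma laws, the only laws for which $\bar X$ is independent of the spacings (Lukacs (1955)). For general $F$, (3) is a residual empirical process. The sufficiency of a uniformly continuous density for weak convergence of such processes is familiar; see Koul (2002). We know of no earlier determination of the best rate for general $F$.

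Our method is to absorb the shift into a new bridge. Theorem 1, the main result of Part I, does this for a fixed shift. Part II applies it to the random shift $\delta_n$ and supplies the lower bounds.

Throughout, $n\ge3$ and $Z_n=n^{1/2}(\bar X-1)=\int g\,dU_n$. Positive constants $c,C$ may depend on $F$ and on the order of the norm. We use two standard facts. By the Burkholder and Minkowski inequalities, martingale differences $\xi_i$ satisfy

$$\Big\|\sum\xi_i\Big\|_s\le C\Big(\sum\|\xi_i\|_s^2\Big)^{1/2},\qquad s\ge2. \tag{4}$$

By Lévy's modulus and Fernique's theorem, a bridge satisfies

$$|U(t)-U(t')|\le\Lambda\,[(|t-t'|+1/n)\log n]^{1/2}, \tag{5}$$

where $\Lambda$ does not depend on $n,t,t'$ and has all moments finite.

**2. The empirical process and the mean.** We need one bridge that approximates both $U_n$ and $Z_n$. The construction follows the dyadic scheme of Komlós, Major and Tusnády (1975), with an integral controlled through its Haar expansion as in Rio (1994) and Koltchinskii (1994). Its first few divisions halve the range of $g$ rather than the probability. For gamma laws a joint approximation of this kind appears in [4].

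We quote two results. Komlós, Major and Tusnády construct $U_m$ and a bridge $B$ so that, with absolute constants,

$$P(m^{1/2}\rho(U_m,B)>c_1\log m+x)\le c_2e^{-c_3x},\qquad x>0. \tag{6}$$

Bobkov (2018) shows that if independent centered rv's $\xi_i$ have total variance 1, then the quantile coupling of their sum with a standard normal $\zeta$ satisfies

$$\Big\|\sum\xi_i-\zeta\Big\|_s\le C_s\Big(\sum E|\xi_i|^{s+2}\Big)^{1/s},\qquad s\ge1 .$$

So if $N$ is the Binomial$(m,p)$ quantile transform of $\zeta$, then uniformly in $m$ and $p$,

$$\|N-mp-[mp(1-p)]^{1/2}\zeta\|_s\le C_s,\qquad \|N^{1/2}-(mp)^{1/2}\|_s\le C_s. \tag{7}$$

The second bound follows from Rosenthal's inequality, on treating $mp\ge1$ and $mp<1$ separately.

**PROPOSITION 1.** *Let $s\ge2$, $EX^s<\infty$ and $M>0$. Then $U_n$ and a bridge $U$ can be constructed so that*

$$\|\rho(U_n,U)\|_s\le C\ell_n,\qquad \|Z_n-Z(U)\|_s\le C[Mn^{-1/2}+\|(X-M)^+\|_s],$$

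*where $C$ depends only on $s$.*

PROOF. Let $\gamma=g\wedge M$, and let $K=2^k$ be the least power of 2 with $K\ge(\log n)^2$. For $0\le j\le k$, divide $(0,M]$ into $2^j$ equal intervals. Their inverse images under $\gamma$ are the *cells* of generation $j$. On such a cell $\gamma$ oscillates by at most $M2^{-j}$. Cells of length zero are ignored.

For a cell $J$ of generation less than $k$, let $J'$ be its left child and $p_J=|J'|/|J|$. Take independent standard normals $\zeta_J$. Start from the count $n$ and the increment 0 on $(0,1)$. Let the count $N_{J'}$ be the Binomial$(N_J,p_J)$ quantile transform of $\zeta_J$, and let the increment of $U$ over $J'$ be

$$U(J')=p_JU(J)+[p_J(1-p_J)|J|]^{1/2}\zeta_J .$$

Given all the $\zeta_J$, work independently in each cell $J$ of generation $k$. Construct $N_J$ uniform points in $J$ together with a bridge $B_J$ as in (6). On $J$, let $U$ be its linear interpolant plus $|J|^{1/2}B_J$, with time rescaled to $J$. This produces a uniform sample and a Brownian bridge.

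Let $Y=n^{1/2}(U_n-U)$. Then

$$Y=\sum_{\text{generation}<k}\Delta_J\tau_J+\sum_{\text{generation }k}Y_J .$$

Here $\tau_J$ is the tent function of height 1 on $J$ with its peak at the division point, and

$$\Delta_J=N_{J'}-p_JN_J-[np_J(1-p_J)|J|]^{1/2}\zeta_J .$$

(If $p_J$ is 0 or 1, the term is zero.) The function $Y_J$ vanishes off $J$. In rescaled time it equals

$$N_J^{1/2}(U_{N_J}-B_J)+[N_J^{1/2}-(n|J|)^{1/2}]B_J .$$

By (7), $\|\Delta_J\|_{2s}\le C$, and the supremum of the last term displayed has $L^{2s}$ norm at most $C$. The maximum of $K$ such variables has $L^s$ norm at most $CK^{1/4}$. With (6) and a union bound, this gives

$$\Big\|\sup\Big|\sum\Delta_J\tau_J\Big|\,\Big\|_s\le CkK^{1/4}\le C\log n,\qquad \big\|\max_J\sup|Y_J|\,\big\|_s\le C\log n .$$

The first assertion follows.

The $\Delta_J$, listed by generation, are martingale differences. Also $|\int\gamma\,d\tau_J|\le M2^{-j}$ in generation $j$. By (4), their contribution to $\int\gamma\,dY$ has norm at most $C(\sum_j2^jM^24^{-j})^{1/2}\le CM$.

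Given the $\zeta_J$, the integrals $\int\gamma\,dY_J$ are independent and centered. Integration by parts bounds each by $(M/K)\sup|Y_J|$. By (4), their sum has norm at most $CMK^{-1/2}\log n\le CM$.

Finally, $\int(g-\gamma)\,dU_n$ and $\int(g-\gamma)\,dU$ each have norm at most $C\|(X-M)^+\|_s$. □

**3. The main theorem on shifted bridges.** We now couple $B(A(\cdot+h))$ with an unshifted process $B^h(A)$. The choice $B^h=B$ leaves an error variance of order $|h|$. Another familiar choice integrates the two root densities against one white noise; compare Nussbaum (1996). Its error variance is governed by the squared Hellinger distance, which is $O(h^2)$ only under finite Fisher information. The next lemma localizes this choice, so that the error at a point involves the Hellinger distance on one cell only.

**LEMMA 1.** *Let the df's $A_0,A_1$ have densities $a_0,a_1$. Suppose they give the same mass $m_J$ to each interval $J$ of a finite partition of the line. Let $H_J^2=\int_J(a_0^{1/2}-a_1^{1/2})^2$. Then there are jointly Gaussian bridges $B_0,B_1$ such that*

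$$\operatorname{Var}\Big[\int\psi\,dB_0(A_0)-\int\psi\,dB_1(A_1)\Big]\le5\sum_{J:\,H_J>0}\operatorname{osc}(\psi,J)^2H_J^2 \tag{8}$$

*for every $\psi$ that is square integrable under both laws.*

PROOF. Omit cells of mass zero. Let $(y_J)$ be centered normal with covariances $m_J1\{J=J'\}-m_Jm_{J'}$, and let $dW$ be an independent white noise on the line. Put $\psi_{iJ}=m_J^{-1}\int_J\psi a_i$ and

$$Y_i(\psi)=\sum_J\Big[\psi_{iJ}\,y_J+\int_J(\psi-\psi_{iJ})a_i^{1/2}\,dW\Big].$$

This is linear in $\psi$, and its variance is the variance of $\psi$ under $A_i$. Hence $Y_i(\psi)=\int\psi\,dB_i(A_i)$ for a bridge $B_i$.

Cells with $H_J=0$ contribute nothing to $Y_0-Y_1$. For the others write $o_J=\operatorname{osc}(\psi,J)$. The Schwarz inequality gives

$$|\psi_{0J}-\psi_{1J}|\le\frac{o_J}{2m_J}\int_J|a_0-a_1|\le o_JH_Jm_J^{-1/2}.$$

So the terms in $y_J$ contribute at most $\sum o_J^2H_J^2$ to the variance. The two integrands on $J$ differ in $L^2$ norm by at most $o_JH_J+|\psi_{0J}-\psi_{1J}|m_J^{1/2}\le2o_JH_J$. □

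A shift does not preserve the masses of cells. We therefore approximate it by two successive deformations, which preserve the masses in two interlaced partitions.

**THEOREM 1** (*Absorbing a shift*). *Suppose Condition 0 holds and $|h|\le\frac12$. Then there are jointly Gaussian bridges $B,B^h$ such that*

$$\sup_x\operatorname{Var}[B(A(x+h))-B^h(A(x))]\le C|h|\,\omega(|h|), \tag{9}$$

$$\operatorname{Var}[Z(B)-Z(B^h)]\le Ch^2. \tag{10}$$

PROOF. For $h=0$ take $B^h=B$. Otherwise write $w=\omega(|h|)>0$ and $L=w/|h|$. The function $\bar a(x)=[A(x+h)-A(x)]/h$ is nonnegative, with $|\bar a'|\le L$ and $|\bar a-a|\le w$. Put

$$b=(\bar a-14w)^+,\qquad v=\bar a\vee14w,\qquad S=\{b>0\}.$$

Then $S$ is bounded, $b\le v$, and both $b$ and $v$ have Lipschitz constant $L$.

Take a finite grid of Whitney type,

$$x_{j+1}=x_j+v(x_j)/(4L),$$

with its first two points to the left of $S$ and its last two to the right. On $[x_j,x_{j+1}]$ we have $v\le\frac54v(x_j)$. Thus $J=[x_j,x_{j+2}]$ satisfies $L|J|\le\frac9{16}v(x_j)$ and $\min_Jv\ge\frac7{16}v(x_j)$. In particular

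$$|J|\le2\min_Jv/L. \tag{11}$$

Let $\chi$ be 0 at the even grid points, 1 at the odd ones, linear in between, and constant beyond the grid. The derivatives of $\chi b$ and $(1-\chi)b$ are bounded by $6L$, and they vanish a.e. off $S$. Define

$$A_0=A,\qquad A_1=A+h\chi b,\qquad A_2=A+hb .$$

Their derivatives $a_i$ equal $a$ a.e. off $S$. Almost everywhere on $S$ we have $|a_i-v|\le7w\le v/2$ and $|a_{i+1}-a_i|\le6w$. So each $A_i$ is a df, and

$$(a_{i+1}^{1/2}-a_i^{1/2})^2\le36w^2v^{-1}1_S\quad\text{a.e.},\qquad i=0,1. \tag{12}$$

Now $A_0=A_1$ at the even grid points and $A_1=A_2$ at the odd ones. Apply Lemma 1 to each pair with the corresponding partition. Join the two couplings by making $B_0$ and $B_2$ conditionally independent given $B_1$. The triple is then jointly Gaussian. Set $B=B_2$ and $B^h=B_0$.

In both partitions the unbounded cells have $H_J=0$. By (11) and (12), the other cells have

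$$H_J^2\le72w^2/L=72|h|w .$$

The indicator of a half line oscillates on at most one cell. So (8) gives $\operatorname{Var}[B(A_2(x))-B^h(A(x))]\le C|h|w$. Also

$$|A(x+h)-A_2(x)|=|h|\,[\bar a(x)-b(x)]\le14|h|w .$$

This proves (9).

For (10) take $\psi(x)=e^x$. Subadditivity of $\omega$ gives $L\ge\omega(1)/2$. By (11), the bounded cells therefore have length at most $C$, and

$$\operatorname{osc}(\psi,J)\le Cv(x)e^x/L\qquad\text{for every }x\in J .$$

Since $v\le2a$ on $S$, (12) shows that the right side of (8) is at most

$$C\frac{w^2}{L^2}\int_Sv(x)e^{2x}\,dx\le Ch^2EX^2 .$$

Thus $Z(B^h)$ is within $C|h|$ in $L^2$ of $\int_0^1\exp(A_2^{-1})\,dB$.

Because $0\le b\le\bar a$, the df $A_2$ lies between $A$ and $A(\cdot+h)$. Hence $|A_2^{-1}-A^{-1}|\le|h|$. Since $g=\exp(A^{-1})$, the last integral is within $(e^{|h|}-1)\|X\|_2$ of $Z(B)$ in $L^2$. □

**COROLLARY 1.** *The bridges of Theorem 1 satisfy, for all $n\ge3$ and each $r\ge1$,*

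$$\|\rho(B(A(\cdot+h)),B^h(A))\|_r\le C\,[(|h|\omega(|h|)+1/n)\log n]^{1/2}.$$

PROOF. Choose at most $2n+1$ points, including $\pm\infty$, so that $A(x)$ and $A(x+h)$ each increase by at most $1/n$ between neighbors. At these points use (9) and the usual bound for a maximum of normal rv's. Between them use (5). □

## II. SPACINGS

**4. Convergence and its rate.** Weak convergence and asymptotic tightness refer to the space of bounded functions with metric $\rho$, as in van der Vaart and Wellner (1996).

**THEOREM 2** (*Convergence of the empirical spacings process*). *Let $F$ be nondegenerate, with $F(0)=0$ and mean 1. If $G_n$ is asymptotically tight, in particular if it converges weakly to a tight limit, then Condition 0 holds. Conversely, Condition 0 implies $d_1(G_n,G)\to0$, and hence weak convergence to $G$.*

For a fixed $r\ge1$ with $EX^{2r}<\infty$, define the tail term

$$\kappa_n=\inf_{M>0}\,[Mn^{-1/2}+\|(X-M)^+\|_{2r}].$$

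It tends to 0. If $X$ has an exponential moment, the choice $M=C\log n$ gives $\kappa_n=O(\ell_n)$. If $r=1$ and $EX^p<\infty$ with $p>2$, the choice $M=n^{1/p}$ gives $\kappa_n=O(n^{1/p-1/2})$.

**THEOREM 3** (*The rate of convergence*). *Suppose Condition 0 holds, $r\ge1$ and $EX^{2r}<\infty$. Then for all large $n$,*

$$c\ell_n\le d_r(G_n,G)\le C(\ell_n+\omega_n+\kappa_n),\qquad \omega_n\le C[d_r(G_n,G)+\kappa_n]. \tag{13}$$

*In particular, if $Ee^{tX}<\infty$ for some $t>0$, then for each $1\le r<\infty$,*

$$d_r(G_n,G)\asymp n^{-1/2}\log n+\omega(n^{-1/2}).$$

The proofs are completed in Section 6. Since $\omega$ is monotone, Theorem 3 lets us read the smoothness of the density from the rate.

**COROLLARY 2.** *Suppose Condition 0 holds and $X$ has an exponential moment.*

(i) *$d_r(G_n,G)=O(\ell_n)$ if and only if $\omega(h)=O(h\log(1/h))$ as $h\to0$.*

(ii) *For $0<\alpha<1$, $d_r(G_n,G)=O(n^{-\alpha/2})$ if and only if $a$ is Hölder continuous of order $\alpha$.*

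**5. An expansion of the spacings process.** Define

$$R_n(x,z)=n^{1/2}[A(x+zn^{-1/2})-A(x)]-za(x).$$

Subadditivity of $\omega$ gives

$$|\partial R_n/\partial z|\le(1+|z|)\omega_n,\qquad |R_n(x,z)|\le|z|(1+|z|)\omega_n. \tag{14}$$

Also let $\phi(t)=\sigma^{-2}\int_0^t(g-1)$. Since $\operatorname{Cov}[U(t),Z]=\sigma^2\phi(t)$, the process $U-Z\phi$ is independent of $Z$. This yields the following exchange rule.

(E) If $Z'$ is $N(0,\sigma^2)$ and independent of the bridge $U$, then $B=U+[Z'-Z(U)]\phi$ is a bridge independent of $Z(U)$, and $Z(B)=Z'$.

**PROPOSITION 2.** *Suppose Condition 0 holds, $r\ge1$ and $EX^{2r}<\infty$. Then $G_n$ can be constructed together with a copy of $(G,Z)$ so that*

$$\|\rho(G_n,\,G+R_n(\cdot,Z))\|_r\le C[\ell_n+\kappa_n+(\ell_n\omega_n)^{1/2}]. \tag{15}$$

PROOF. Choose $M$ to attain $\kappa_n$ within a factor 2. Take $U$ from Proposition 1 with $s=2r$, and put $Z=Z(U)$. Let $h=\lfloor n^{1/2}Z\rfloor/n$ if this is at most $\frac12$ in absolute value, and $h=0$ otherwise. Then $h$ takes finitely many values, and $\|h-Zn^{-1/2}\|_r\le C/n$.

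We first replace $\delta_n$ in (3). Since $X\ge0$, Chernoff's bound gives $P(\bar X<\frac12)\le e^{-cn}$. The processes being compared have suprema of order at most $n^{1/2}$ in $L^{2r}$, so this event contributes negligibly. On its complement,

$$|n^{1/2}\delta_n-Z|\le|Z_n-Z|+n^{-1/2}Z_n^2 .$$

The right side has $L^r$ norm at most $C(\kappa_n+n^{-1/2})$. As $A$ is Lipschitz, the same bound covers the replacement of $\delta_n$ by $Zn^{-1/2}$ in the second term of $G_n$.

In the first term, replace $U_n$ by $U$ and then $\delta_n$ by $h$. By Proposition 1, (5) and Hölder's inequality, the cost is at most

$$C\ell_n+C[\ell_n(\kappa_n+n^{-1/2})]^{1/2}\le C(\ell_n+\kappa_n).$$

So, up to an error $C(\ell_n+\kappa_n)$ in the norm of (15), $G_n(x)$ equals

$$U(A(x+h))+Za(x)+R_n(x,Z). \tag{16}$$

Theorem 1 does not apply directly to $U$, since $h$ depends on $U$. Let $Z'$ be a copy of $Z$ independent of everything so far, and put $B=U+(Z'-Z)\phi$. By (E), $B$ is a bridge independent of $Z$, and $Z(B)=Z'$.

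Given all these variables, draw $B^*$ from the conditional law of $B^h$ given $B$ in Theorem 1, using the realized value of $h$. Conditionally on $Z$, the pair $(B,B^*)$ then has the law given by that theorem. In particular $B^*$ is a bridge independent of $Z$. Put

$$Z^*=Z(B^*),\qquad \tilde U=B^*+(Z-Z^*)\phi .$$

By (E) again, $\tilde U$ is a bridge with $Z(\tilde U)=Z$. Define $G=\tilde U(A)+Za$.

In view of (16), it remains to bound

$$\begin{aligned}U(A(x+h))-\tilde U(A(x))={}&[B(A(x+h))-B^*(A(x))]\\&+(Z-Z')[\phi(A(x+h))-\phi(A(x))]\\&+(Z^*-Z')\phi(A(x)).\end{aligned}$$

We have $|h|\omega(|h|)\le(|Z|+2)^2n^{-1/2}\omega_n$. Corollary 1, applied conditionally on $Z$, thus bounds the first term by $C[\ell_n+(\ell_n\omega_n)^{1/2}]$ in the norm of (15).

For the second term, the inequality $|X-1|\le M+1+(X-M)^+$ gives

$$\sigma^2|\phi(A(x+h))-\phi(A(x))|\le(M+1)|h|\sup a+E(X-M)^+ .$$

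So this term costs at most $C(\kappa_n+n^{-1/2})$.

The third term costs at most $Cn^{-1/2}$, by (10) and the boundedness of $\phi$. □

**6. Lower bounds.** The first is an argument of the Erdős–Rényi type used by Komlós, Major and Tusnády. It must allow for an arbitrarily rough term $Za$.

**LEMMA 2.** *Under Condition 0, every sequence of joint constructions satisfies $P(\rho(G_n,G)\ge\ell_n/40)\to1$.*

PROOF. Let $N=\lceil16n/\log n\rceil$ and $u=(N^{-1}\log n)^{1/2}$, so that $u\sim\ell_n/4$. Divide the line into $N$ intervals of $A$-measure $1/N$. Since an empirical df is nondecreasing, the increment of $G_n$ over each interval is at least $-n^{1/2}/N\ge-\ell_n/16$.

By (E), we may write $U=B+(Z-Z')\phi$, where $B(t)=W(t)-tW(1)$ and $W$ is a Brownian motion independent of $Z$. By the Schwarz inequality, the increments of $\phi$ over intervals of length $1/N$ are at most $\sigma^{-1}N^{-1/2}=o(u)$ in size. So the increments of $G$ are

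$$w_j+\mu_j+o_p(u),\qquad\text{uniformly in }j .$$

Here the $w_j$ are independent centered normal rv's of variance $1/N$, independent of $Z$. The $\mu_j$ are the increments of $Za$, and they sum to 0.

Condition on $Z$. If some $\mu_j\le-u$, then for that $j$ we have $w_j+\mu_j\le-u/2$ with probability tending to 1. Otherwise, since $\sum\mu_j=0$, at least $N/3$ of the $\mu_j$ are at most $u/2$. Now $P(w_j\le-u)=n^{-1/2+o(1)}$. So with probability tending to 1, one of these indices has $w_j\le-u$. Both estimates are uniform in $Z$.

Thus the least increment of $G$ is at most $-\ell_n/8+o_p(\ell_n)$. This is a statement about the law of $G$ alone. Under any joint construction it gives $2\rho(G_n,G)\ge\ell_n/16-o_p(\ell_n)$. □

We next show that no coupling can hide the term $R_n$ in the mean.

**LEMMA 3.** *Suppose Condition 0 holds, and define $\kappa_n$ with $r=1$. Then $\omega_n\le C[d_1(G_n,G)+\ell_n+\kappa_n]$.*

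PROOF. Suppose not. Then along a subsequence, to which we restrict attention,

$$d_1(G_n,G)+\ell_n+\kappa_n=o(\omega_n).$$

In particular $a$ is not Lipschitz. By (15),

$$ET(G+R_n(\cdot,Z))-ET(G)=o(\omega_n), \tag{17}$$

uniformly over measurable functionals $T$ whose Lipschitz constants for $\rho$ are bounded.

Let $\beta(x)=\sigma^{-2}\operatorname{Cov}[G(x),Z]=\phi(A(x))+a(x)$. This function is bounded. If it vanished identically, then $a'=\sigma^{-2}(1-e^x)a$. That would give $a(x)=C\exp[(x-e^x)/\sigma^2]$, which is Lipschitz. So we may fix $x_0$ with $\beta(x_0)\ne0$.

Apply (17) to $T(y)=\exp[i\lambda y(x_0)+i\theta y(x)]$, with $\lambda,\theta$ in a bounded set. We have

$$\lambda G(x_0)+\theta G(x)=tZ+V,\qquad t=\lambda\beta(x_0)+\theta\beta(x),$$

where $V$ is centered normal, independent of $Z$, with bounded variance. Write $\hat R_n(x,t)=E[e^{itZ}R_n(x,Z)]$. Expand the exponential using (14), and divide by $Ee^{iV}$. Since $\omega_n^2=o(\omega_n)$, we obtain

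$$\lambda\hat R_n(x_0,t)+\theta\hat R_n(x,t)=o(\omega_n),$$

uniformly in $x$ and in bounded $\lambda,\theta$.

Fix $t\ne0$. The choice $\theta=0$, $\lambda=t/\beta(x_0)$ gives $\hat R_n(x_0,t)=o(\omega_n)$. The choice $\theta=1$, $\lambda=[t-\beta(x)]/\beta(x_0)$ then gives

$$\sup_x|\hat R_n(x,t)|=o(\omega_n). \tag{18}$$

On the other hand,

$$R_n(x,z)+R_n(x+zn^{-1/2},-z)=z[a(x+zn^{-1/2})-a(x)].$$

Every number in $[0,1]$ is a difference of two numbers in $[1,2]$. Hence $\omega_n\le4\sup_x\sup_{|z|\le2}|R_n(x,z)|$. Choose $x_n$ with $\sup_{|z|\le2}|R_n(x_n,z)|\ge\omega_n/5$.

By (14) and the Arzelà–Ascoli theorem, a subsequence of $R_n(x_n,\cdot)/\omega_n$ converges locally uniformly to a continuous function $R$ that is not identically 0. By (14), (18) and dominated convergence, $E[e^{itZ}R(Z)]=0$ for every $t\ne0$. Uniqueness of Fourier transforms forces $R\equiv0$, a contradiction. □

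PROOF OF THEOREM 3. The upper bound in (13) follows from (14), (15) and the inequality $(\ell_n\omega_n)^{1/2}\le\ell_n+\omega_n$. Lemma 2 gives $d_r\ge d_1\ge c\ell_n$. Lemma 3 then gives the last inequality in (13), since $\kappa_n$ increases with $r$. With an exponential moment, $\kappa_n\le C\ell_n\le Cd_r$, and the final assertion follows. □

PROOF OF THEOREM 2. Sufficiency is the case $r=1$ of (13).

For necessity, note that the formula for $G_n$ in (3) holds for every $F$. Call its second term $S_n$. The first term is uniformly $O_p(1)$, so asymptotic tightness gives

$$\sup|S_n|=n^{1/2}w(|\delta_n|)=O_p(1),\qquad\text{where }w(h)=\sup_x[A(x+h)-A(x)].$$

Subadditivity gives $w(h)\ge\frac12w(1)(h\wedge1)$. Hence $n^{1/2}\delta_n=O_p(1)$, and so $Z_n=O_p(1)$. For i.i.d. summands this forces a finite variance. (This converse of the central limit theorem is classical; a proof is in Lemma 2.2 of Beare and Kaji (2026).)

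As $F$ is nondegenerate, $P(1<n^{1/2}\delta_n<2)$ now has a limit $p_0>0$. It follows that $n^{1/2}w(n^{-1/2})$ is bounded, so $A$ is continuous. The first term of $G_n$ therefore converges weakly to $U(A)$, and $S_n$ is asymptotically tight.

Choose a compact set such that each of its $\varepsilon$-neighborhoods contains $S_n$ with limiting inner probability at least $1-p_0/2$. There are then nonrandom $h_n\in(n^{-1/2},2n^{-1/2})$ for which the distance from $n^{1/2}[A(\cdot+h_n)-A]$ to this set tends to 0. So a subsequence of $[A(\cdot+h_n)-A]/h_n$ converges uniformly.

These quotients are continuous and vanish at $\pm\infty$, and the limit inherits both properties. Integration over bounded intervals identifies it as a density of $A$. □

**7. Examples, and the moment condition.**

**EXAMPLE 1.** Let $X$ be a multiple of a Beta$(p,q)$ rv. If $q\le1$, as for uniform interarrival times, then $G_n$ is not asymptotically tight. Otherwise $\omega(h)\asymp h^{(q-1)\wedge1}$, so

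$$d_r(G_n,G)\asymp\begin{cases}n^{-(q-1)/2},&1<q<2,\\ n^{-1/2}\log n,&q\ge2.\end{cases}$$

At $q=2$ the best possible rate holds although the Fisher information for scale is infinite.

**EXAMPLE 2.** Let $a$ be a translate of the density that is proportional on $[0,1]$ to Takagi's function $\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jx,\mathbb Z)$ and is zero elsewhere. It is differentiable at no point of its support. Yet $\omega(h)=O(h\log(1/h))$, so $d_r(G_n,G)\asymp n^{-1/2}\log n$.

The variable $Z_n$ by itself is within $O(n^{-1/2})$ of a normal law, in the Kantorovich distance of order 1, as soon as $EX^3<\infty$. One might therefore expect (2) to hold under a few moments. It does not.

**THEOREM 4** (*Sharpness of the moment conditions*). *Each of the following occurs for some $F$ that satisfies Condition 0 and has $a$ Lipschitz.*

(i) *Given any nondecreasing $\psi\ge0$ with $\psi(y)=o(y)$ as $y\to\infty$, we have $Ee^{\psi(X)}<\infty$ and $\limsup d_1(G_n,G)/\ell_n=\infty$.*

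(ii) *Given $p>2$, we have $EX^p<\infty$ and $d_1(G_n,G)\ge n^{1/p-1/2-o(1)}$ along a subsequence.*

PROOF. Let $M_0=1$ and $M_j\ge4M_{j-1}$. For $j\ge1$ put

$$n_j=\lceil M_j^3e^{\psi(2M_j)}\rceil\ \text{ in case (i)},\qquad n_j=\lceil j^2M_j^p\rceil\ \text{ in case (ii)}.$$

Let the $M_j$ grow so fast that $\sum_{i>j}M_i/n_i\le1/n_j$. In case (i) require also $M_j/(M_{j-1}\log n_j)\to\infty$. In case (ii) require $jM_{j-1}=M_j^{o(1)}$.

Let $Y$ have a smooth density supported in $[1,2]$. Let $X_0$ be distributed as $M_jY$ with probability $1/n_j$ for $j\ge1$, and as $Y$ with the remaining probability. Put $\eta=EX_0\ge1$ and $X=X_0/\eta$. The variance and the stated moment are finite. The density $a$ is a mixture of translates of one Lipschitz density, so it is Lipschitz.

Take $j$ large, and write $n=n_j$, $m=M_j/\eta$ and $K=2M_{j-1}/\eta$. Then

$$E[X;X>K]\le Cm/n,\qquad \operatorname{Var}[(X-K)^+]\ge m^2/(5n).$$

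Return to the scale of (1), and let $T$ be integration over $0<y<K$. This functional has Lipschitz constant $K$. The $D_i$ average exactly to 1, so

$$T(G_n)=n^{-1/2}\sum_{i=1}^n[(D_i-K)^+-E(X-K)^+]\ge-Cmn^{-1/2}.$$

On the other hand,

$$T(G)=\int_0^1(g-K)^+\,dU-Z\,E[X;X>K]$$

is centered normal with standard deviation at least $mn^{-1/2}/3$. Therefore

$$K\,d_1(G_n,G)\ge E\big(-T(G)-Cmn^{-1/2}\big)^+\ge cmn^{-1/2}.$$

That is, $d_1(G_{n_j},G)\ge cM_j/(M_{j-1}n_j^{1/2})$. Both assertions follow. □

**REMARK 1.** By (13), formula (2) also holds for a given $r$ when Condition 0 holds, $EX^{2r}<\infty$ and $\kappa_n=o(\omega_n)$. We have not determined the exact order for smooth laws with heavy tails, such as the lognormal. Our couplings are built separately for each $n$. The lower bound $\ell_n$ holds in probability, while the lower bound $\omega_n$ is asserted only for the mean error.
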